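# Greedy Conservation without a Molecular Clock: Worst-Case Guarantees for the Noah's Ark Problem with Unequal Costs

Claude

*Autonomous unpublished manuscript*

*Abstract.*—In the Noah's Ark Problem a limited budget is divided among taxa so as to maximize expected phylogenetic diversity. The greedy algorithm funds taxa in order of added diversity per unit cost, the last one partially. Hartmann and Steel (2006) proved it optimal for unequal costs when the tree is ultrametric and exactly the conserved taxa survive. We ask how its performance decays as the molecular clock is relaxed. In the same survival model, if rates of evolution vary by a factor of at most $R\le 7$, the worst-case loss is exactly the fraction $(1-1/R)/4$ of the optimum. For every $R$ the worst case is approached by an explicit family of caterpillar trees. On any tree and with any extinction risks, the algorithm attains at least $8/11\approx0.727$ of the optimal gain at every budget, provided conserved taxa are certain to survive. This cannot be improved to $0.729$. If conservation only multiplies all extinction probabilities by a common factor, the algorithm attains at least $11/17$. These guarantees exceed the classical bound $1-1/e$, which is exact for the unrestricted problem. [Approximation ratio; greedy algorithm; Noah's Ark Problem; phylogenetic diversity; relaxed molecular clock.]

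Conservation priorities are often set before the available funding is known. They then take the form of a ranked list, which is followed until the money runs out. In the Noah's Ark Problem (NAP) of Weitzman (1998), where the objective is expected phylogenetic diversity (*PD*; Faith, 1992), the natural list is the greedy one: each place goes to the taxon that adds the most diversity per unit cost.

For equal costs and deterministic survival this list is optimal at every budget (Pardi and Goldman, 2005; Steel, 2005). The equal-cost result has since been extended in several directions (Moulton et al., 2007; Grinberg and Liber, 2026; Schestag and Weller, 2026). Hartmann and Steel (2006) proved optimality in two further scenarios. In one, costs are equal and conservation reduces all extinction probabilities in the same proportion. In the other, costs are arbitrary, survival is deterministic and the tree is ultrametric. They also showed by example that ultrametricity cannot be omitted.

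Branch lengths that measure genetic or morphological change are seldom ultrametric. This raises a quantitative question: *how much diversity can a given amount of rate variation cost a planner who follows the greedy list?* The best previous guarantee of which we are aware is that the list attains $1-1/e\approx0.632$ of the optimum. It follows from submodularity (Nemhauser et al., 1978; Wolsey, 1982; for *PD*, see Bordewich and Semple, 2008) and uses neither the tree nor the clock. Exact and approximate algorithms are available for a known budget (Pardi and Goldman, 2007; Hickey et al., 2008; Komusiewicz and Schestag, 2026), but their solutions for different budgets need not fit into one list.

The closest work mathematically is that of Bienkowski et al. (2026) on incremental submodular maximization with equal costs. Their algorithm, which is not efficient in general, moves between optimal solutions of increasing size. Its rule for choosing the next size is the greedy rule for taxa placed along a single path, and they locate its competitive ratio between $1.3724$ and $1.3729$. The reciprocal agrees numerically with our constant for trees with no clock, so that number is not new. What is shown here is that branching never makes the greedy list worse than it can be on a path, and how the worst case improves as the tree becomes more clocklike. We then extend the analysis to conservation measures that may fail.

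## The Noah's Ark Problem and the Greedy Algorithm

Let $\mathcal T$ be a rooted tree with leaf set $X$ and edge lengths $\lambda_e\ge0$, and let $C_e$ be the set of taxa below edge $e$. Vertices with a single child are allowed. Taxa survive independently. Spending $c_j>0$ on taxon $j$ raises its survival probability from $a_j$ to $b_j$, and spending a fraction of $c_j$ gives the same fraction of this increase. Write $c(S)=\sum_{j\in S}c_j$.

The *gain* from conserving $S$ is
$$F(S)=\mathbb E(PD|S)-\mathbb E(PD|\emptyset),$$
where *PD* is the total length of the paths from the root to the surviving taxa. A ratio guaranteed for the gain also holds for expected *PD* itself. The function $F$ is nondecreasing and submodular: the contribution $F(j|S)=F(S\cup\{j\})-F(S)$ cannot increase as $S$ grows.

The *greedy algorithm* starts from $S=\emptyset$ and repeatedly adds a taxon with the largest *cost benefit* $F(j|S)/c_j$, breaking ties arbitrarily. This orders all of $X$ with nonincreasing cost benefits. A budget $B$ is spent down the list and, as in Hartmann and Steel (2006), the last taxon is funded partially. Let $\Gamma(B)$ be the resulting gain. Let $\mathrm{OPT}(B)$ be the largest gain of any allocation of $B$, with any number of taxa funded partially.

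It is convenient to replace the budget by a price $p>0$ on expenditure. Let $\Delta_j$ be the contribution of $j$ when the algorithm selects it, and put
$$N_p=\sum_{j\in X}\max(0,\ \Delta_j-pc_j).$$
Then
$$\Gamma(B)\le N_p+pB, \tag{1}$$
with equality if the budget is exhausted on a taxon of cost benefit $p$.

**Lemma 1.** *Let $0<\alpha\le1$. If*
$$N_p+p\,c(O)\ge\alpha F(O) \tag{2}$$
*for all $p>0$ and $O\subseteq X$, then $\Gamma(B)\ge\alpha\,\mathrm{OPT}(B)$ for all $B$.*

*Proof.* Suppose an optimal allocation spends $q_j$ on $j$. Form a random set $O$ by including each $j$ independently with probability $q_j/c_j$. Then $\mathbb EF(O)=\mathrm{OPT}(B)$ and $\mathbb Ec(O)\le B$. Choose $p>0$ giving equality in Equation (1) and take expectations in Equation (2). If there is no such $p$, the algorithm has already attained $F(X)$. ∎

None of our hypotheses is affected by rescaling the costs, so it will suffice to prove Equation (2) for $p=1$.

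## Scenario 1: Certain Conservation and a Relaxed Clock

Suppose that $b_j=1$ for all $j$. Then $F(S)$ is the *PD* of $S$ calculated with the lengths
$$w_e=\lambda_e\prod_{j\in C_e}(1-a_j). \tag{3}$$
These are the original lengths if all $a_j=0$. Distances in this section refer to $w$.

For $0\le r\le1$, call the tree *$r$-clocklike* if $d(v,i)\ge r\,d(v,j)$ whenever $i$ and $j$ are taxa below a vertex $v$. This holds with $r=1/R$ if the taxa are contemporaneous and each length is a duration multiplied by a rate, with all rates within a factor $R$ of one another. The $1$-clocklike trees are the ultrametric trees, and every tree is $0$-clocklike.

Given positive numbers $\ell_0,\dots,\ell_m$, put $D_i=\ell_0+\dots+\ell_i$, $x_0=\ell_0$ and $t_0=1$. For $i\ge1$ put
$$x_i=\ell_i+rD_{i-1}, \tag{4}$$
$$t_i=t_{i-1}\,\frac{x_{i-1}}{x_{i-1}+\ell_i}. \tag{5}$$
Define
$$\alpha(r)=\inf\ \frac{\ell_0+\sum_{i=1}^m(1-t_i)x_i}{D_m}, \tag{6}$$
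where the infimum is over all $m\ge0$ and all such numbers. Taking $m=0$ shows that $\alpha(r)\le1$.

**Theorem 1.** *Suppose that all $b_j=1$ and that the tree with lengths $w$ is $r$-clocklike. Then $\Gamma(B)\ge\alpha(r)\,\mathrm{OPT}(B)$ for all costs and budgets. For every $r\in[0,1]$ the constant is best possible, even for caterpillar trees with all $a_j=0$.*

**Theorem 2.** *For $1/7\le r\le1$,*
$$\alpha(r)=\frac{3+r}{4}.$$
*Furthermore, $8/11\le\alpha(0)\le505/693<0.729$.*

At $r=1$ these results give the ultrametric theorem of Hartmann and Steel. A twofold variation in rates costs at most one eighth of the optimal gain, and no amount of variation costs more than $3/11$. Theorem 2 is proved in Appendix 1.

*Proof of Theorem 1.* Write $\alpha=\alpha(r)$. We first relax Equations (4) and (5). A *ladder* is a sequence of triples $(\ell_i,x_i,t_i)$, $0\le i\le m$, such that $x_0=\ell_0>0$, $t_0=1$,
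$$\ell_i\ge0,\qquad x_i\ge\ell_i+rD_{i-1},\qquad 0<t_i\le1\qquad(i\ge1),$$
and
$$t_k(x_i+\ell_{i+1}+\dots+\ell_k)\le t_ix_i\qquad(0\le i<k\le m). \tag{7}$$
Its *surplus* is
$$Z=\ell_0+\sum_{i=1}^m(1-t_i)x_i-\alpha D_m.$$

Call a ladder *tight* if, for all $i\ge1$, we have $\ell_i>0$, $x_i\le x_{i-1}+\ell_i$ and Equation (5). These conditions imply Equation (7). Indeed, with $y_j=x_i+\ell_{i+1}+\dots+\ell_j\ge x_j$,
$$\frac{t_k}{t_i}=\prod_{j=i+1}^k\frac{x_{j-1}}{x_{j-1}+\ell_j}\le\prod_{j=i+1}^k\frac{y_{j-1}}{y_j}=\frac{x_i}{y_k}.$$
In particular, the sequences in Equation (6) are tight ladders, because they satisfy $rD_{i-1}\le x_{i-1}$.

The proof has three parts: (i) every ladder has nonnegative surplus; (ii) this implies Equation (2); and (iii) every sequence in Equation (6) arises from a caterpillar.

*Claim (i).* Suppose that some ladder has $Z<0$, and choose one with $m$ minimal. A step with $\ell_i=0$ can be deleted without increasing $Z$. Hence every ladder of this length with $Z<0$ has all $\ell_i>0$.

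We first make the ladder tight. Put $x'_0=x_0$ and $x'_i=\min(x_i,\ x'_{i-1}+\ell_i)$, and define $t'_i$ from the $x'_i$ by Equation (5). By induction on $i$, we have $t_i\le t'_i$ and
$$t_k(x'_i+\ell_{i+1}+\dots+\ell_k)\le t'_ix'_i\qquad(k>i). \tag{8}$$
To see this, note that Equation (8) for $i-1$, with $k=i$, gives $t_i\le t'_i$. If $x'_i=x_i$, Equation (8) for $i$ then follows from Equation (7). Otherwise $x'_i=x'_{i-1}+\ell_i$ and $t'_ix'_i=t'_{i-1}x'_{i-1}$, so it is the same inequality as for $i-1$.

A second induction gives $x'_i\ge\ell_i+rD_{i-1}\ge rD_i$. Thus the primed sequence is a tight ladder. Its surplus is at most $Z$, since $(1-t'_i)x'_i\le(1-t_i)x_i$. We drop the primes.

The tight ladders with given $x_0$ and given $1=t_0>\dots>t_m$ are exactly those generated by
$$\ell_i=\Big(\frac{t_{i-1}}{t_i}-1\Big)x_{i-1},\qquad x_i=\ell_i+\theta_ix_{i-1}+(1-\theta_i)\,rD_{i-1},$$
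with $\theta_i\in[0,1]$. Each pair $(x_i,D_i)$ depends linearly on the previous pair, so $Z$ is an affine function of each $\theta_i$ separately. We may therefore assume that every $\theta_i$ is $0$ or $1$. They are not all $0$, by the definition of $\alpha$.

Choose $i$ with $\theta_i=1$ and put $K=t_{i-1}x_{i-1}$, so that $x_i=x_{i-1}+\ell_i=K/t_i$. If $i=m$, the last step contributes
$$(1-t_i)x_i-\alpha\ell_i=(1-t_{i-1})x_{i-1}+(1-\alpha)\ell_i\ge0$$
to $Z$. Deleting it contradicts minimality.

If $i<m$, let $t_i$ vary over $[t_{i+1},t_{i-1}]$, keeping the other $t_j$ and all the $\theta_j$ fixed. Then
$$\ell_i=\frac K{t_i}-x_{i-1},\qquad(1-t_i)x_i=\frac K{t_i}-K,\qquad\ell_{i+1}=\frac K{t_{i+1}}-\frac K{t_i}.$$
All later lengths, and hence $Z$, are affine in $1/t_i$. So $Z<0$ at one end of the interval. By continuity the sequence is still a ladder there, and it has $\ell_i=0$ or $\ell_{i+1}=0$. This again contradicts minimality.

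*Claim (ii).* Let $S$ be the initial part of the greedy list with cost benefit greater than $1$. Then $N_1=\sum_{g\in S}(\Delta_g-c_g)$, and $F(j|S)\le c_j$ for all $j$. For $g\in S$, the edges first spanned when $g$ is selected form a path $A_g$ of length $\Delta_g$ ending at $g$.

Fix $O\subseteq X$, and let $\mathcal T_O$ be the subtree spanned by $O$ and the root. At each interior vertex of $\mathcal T_O$ other than the root, join the incoming edge to one outgoing edge of $\mathcal T_O$. If the incoming edge lies in $A_g$ and the next edge of $A_g$ lies in $\mathcal T_O$, choose that edge. Otherwise choose arbitrarily.

This partitions $\mathcal T_O$ into paths $Q_o$, one ending at each $o\in O$. The part of $A_g$ inside $\mathcal T_O$ is a top segment of $A_g$. By construction, *each $A_g$ shares edges with at most one $Q_o$*. It therefore suffices to prove that
$$c_o+\sum_{g\in S:\ A_g\cap Q_o\neq\emptyset}(\Delta_g-c_g)\ \ge\ \alpha\cdot\operatorname{length}(Q_o), \tag{9}$$
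since summing over $o$ gives Equation (2).

Divide $Q_o$ into pieces, reading upward from $o$. Piece $0$ is $A_o$ if $o\in S$. Otherwise it consists of the edges of $Q_o$ not spanned by $S$. Pieces $1,\dots,m$ are top segments of paths $A_{g_1},\dots,A_{g_m}$, with higher pieces spanned earlier. Let $\ell_i$ be the length of piece $i$, and put
$$x_0=\max(c_o,\ell_0),\qquad t_0=1,\qquad x_i=\Delta_{g_i},\qquad t_i=c_{g_i}/\Delta_{g_i}.$$
If $o\in S$ then $\ell_0=\Delta_o>c_o$, and otherwise $\ell_0\le F(o|S)\le c_o$. In both cases the left side of Equation (9) equals $x_0+\sum_{i\ge1}(1-t_i)x_i$.

The lower end of piece $i\ge1$ is at distance $x_i-\ell_i$ from $g_i$ and at distance $D_{i-1}$ from $o$. The clock condition gives $x_i\ge\ell_i+rD_{i-1}$.

Now consider the moment at which $g_k$ was selected, with cost benefit $1/t_k$. For $1\le i<k$, taxon $g_i$ would then have contributed at least $x_i+\ell_{i+1}+\dots+\ell_k$. This gives Equation (7) for $i\ge1$. Taxon $o$ would have contributed at least $D_k$, so $t_kD_k\le c_o\le x_0$.

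If $D_m\le x_0$, Equation (9) is immediate. Otherwise, extend piece $0$ upward until it has length $x_0$, discarding any pieces that are wholly absorbed. At most one remaining piece is shortened. For that piece $\ell_i$ falls by as much as $D_{i-1}$ rises, so $x_i\ge\ell_i+rD_{i-1}$ still holds. The inequalities $t_kD_k\le x_0$ now become Equation (7) for $i=0$, and we have a ladder. The discarded terms $(1-t_i)x_i$ are nonnegative, so Claim (i) gives Equation (9). Lemma 1 completes the proof of the guarantee.

*Claim (iii).* Take a sequence satisfying Equations (4) and (5). Join the root to taxon $0$ by a path with edge lengths $\ell_m,\dots,\ell_0$. For $i\ge1$, attach taxon $i$ to the lower end of the edge of length $\ell_i$ by a pendant edge of length $rD_{i-1}$. This is a caterpillar whose spine evolves at rate $1$ and whose side branches evolve at rate $r$, so it is $r$-clocklike. Set $a_i=0$ and $c_i=t_ix_i$.

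After taxa $m,\dots,k+1$ have been selected, taxon $k$ has cost benefit $1/t_k$. By Equation (7), no remaining taxon has more. Hence $m,m-1,\dots,0$ is a greedy order. At $B=c_0=\ell_0$, Equation (1) gives
$$\Gamma(B)\le\ell_0+\sum_{i=1}^m(1-t_i)x_i,$$
whereas conserving taxon $0$ gains $D_m$. Multiplying $c_i$ by $(1-\varepsilon)^i$ makes this the only greedy order, so no rule for breaking ties improves the constant. ∎

### An Example with Four Taxa

Taking $r=0$ and $(\ell_0,\ell_1,\ell_2,\ell_3)=(12,10,4,1)$, and rescaling the costs, gives the following caterpillar.

| Taxon, in greedy order | 3 | 2 | 1 | 0 |
|---|---|---|---|---|
| Distance from the root | 1 | 5 | 15 | 27 |
| Cost | 2 | 10 | 35 | 77 |

With a budget of $77$, the greedy algorithm gains $15+12\cdot30/77$, whereas conserving taxon $0$ gains $27$. The ratio is $505/693$. By Theorem 2, four taxa already come within $0.0015$ of the worst case over all trees.

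### Ultrametric Trees with Unequal Risks

The clock condition in Theorem 1 must be placed on $w$ rather than on $\lambda$. Consider an ultrametric caterpillar with spine lengths $\lambda_m,\dots,\lambda_0$. Set $a_0=0$ and $\lambda_0=\ell_0$, and choose recursively
$$1-a_i=\frac{\varepsilon}{\lambda_0+\dots+\lambda_{i-1}},\qquad\lambda_i=\frac{\ell_i}{(1-a_1)\cdots(1-a_i)}.$$
Equation (3) gives spine lengths $\ell_i$ and side branches of length $\varepsilon$. Letting $\varepsilon\to0$ recovers the examples for $r=0$. Thus, when the $a_j$ are arbitrary, even a perfect clock leaves the worst-case ratio of gains at $\alpha(0)$.

## Scenario 2: Proportional Risk Reduction and an Arbitrary Tree

Now let conservation be imperfect, with
$$1-b_j=\kappa(1-a_j) \tag{10}$$
for a constant $\kappa\in[0,1)$. Hartmann and Steel proved that this condition makes the greedy algorithm optimal when costs are equal. It also improves the classical guarantee when they are not.

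**Theorem 3.** *If Equation (10) holds, then $\Gamma(B)\ge\frac{11}{17}\,\mathrm{OPT}(B)$ for all trees, costs and budgets.*

Here $F(S)=\sum_ew_e(1-\kappa^{|S\cap C_e|})$, with $0^0=1$. A sum of concave functions of the counts in a laminar family of sets is M$^\natural$-concave (Murota, 2003, Section 6.3). Every M$^\natural$-concave set function has the following multiple exchange property (Murota, 2018): for all $Y,Y'\subseteq X$ and $I\subseteq Y-Y'$, there is a set $J\subseteq Y'-Y$ such that
$$F(Y)+F(Y')\le F\big((Y-I)\cup J\big)+F\big((Y'-J)\cup I\big). \tag{11}$$
The proof uses only this property, monotonicity and submodularity. It therefore applies to every monotone M$^\natural$-concave (gross substitutes) function with $F(\emptyset)=0$, if partial funding is read as independent random selection.

*Proof.* Fix $O$. For $y>0$, let $S_y$ be the initial part of the greedy list with cost benefit greater than $y$, and let $G(y)=F(S_y)$. Then
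$$N_1=\int_1^\infty\frac{G(y)}{y^2}\,dy. \tag{12}$$
Submodularity and the greedy rule give
$$F(S_y\cup Y)\le G(y)+y\,c(Y) \tag{13}$$
for every $Y$. In particular,
$$h(y):=G(y)+y\,c(O)-F(O)\ge0.$$
Inserting this in Equation (12) on $[1,e]$ yields the classical bound $1-1/e$. We improve it by showing that $h$ cannot be small at three related prices simultaneously.

Put $y_-=5y/6$, $y_+=4y/3$ and $W=S_{y_-}-S_y$. Apply Equation (11) with $Y=S_{y_-}$, $Y'=O$ and $I=W-O$, and then enlarge $J$ by $W\cap O$. This gives a set $J\subseteq O$ with
$$G(y_-)+F(O)\le F(S_y\cup J)+F\big((O-J)\cup W\big).$$
By Equation (13), the first term on the right is at most $G(y)+y\,c(J)$. The second is at most each of
$$G(y_-)+y_-\,c(O-J)\qquad\text{and}\qquad G(y_+)+y_+\big(c(O-J)+c(W)\big).$$
Average these two bounds with weights $2/3$ and $1/3$. Since $\frac23y_-+\frac13y_+=y$, the set $J$ drops out, leaving
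$$\frac y6\,c(O)\le h(y)+\frac{h(y_+)-h(y_-)}3+\frac{4y}9\,c(W). \tag{14}$$

Summation by parts gives
$$c(W)=\frac{G(y_-)}{y_-}-\frac{G(y)}y-\int_{y_-}^y\frac{G(z)}{z^2}\,dz\ \le\ c(O)\ln\frac65+\frac{h(y_-)}{y_-}-\frac{h(y)}y,$$
where the inequality uses $h\ge0$. Equation (14) therefore implies
$$\gamma\,y\,c(O)\le\frac59h(y)+\frac13h(y_+)+\frac15h(y_-),\qquad\gamma=\frac16-\frac49\ln\frac65>0.0856.$$

Divide by $y^2$ and integrate over $6/5\le y\le17/8$. All three arguments of $h$ remain in $[1,17/6]$. Writing $H=\int_1^{17/6}h(y)y^{-2}\,dy$, we obtain
$$\gamma\,c(O)\ln\frac{85}{48}\le\Big(\frac59+\frac49+\frac16\Big)H=\frac76H.$$
As $\ln(85/48)>0.5714$, this gives $H\ge0.0419\,c(O)$. Finally $\ln(17/6)<1.0415$, so Equation (12) yields
$$N_1\ge\frac{11}{17}F(O)-c(O)\ln\frac{17}6+H\ge\frac{11}{17}F(O)-c(O).$$
The theorem follows from Lemma 1. ∎

### Without Equation (10)

For unrestricted survival probabilities, $1-1/e$ cannot be improved. Place $n+1$ taxa, with pendant edges of length zero and $a_j=0$, below a single edge of length $1$. Give $n$ of them $b_j=c_j=1/n$, and give the last $b_j=c_j=1$.

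At every step all remaining taxa have the same cost benefit. With $B=1$ the algorithm may select the $n$ cheap taxa and gain $1-(1-1/n)^n$, whereas the optimum is $1$. A slight increase in the cost of the last taxon forces this choice.

## Scenario 3: Arbitrary Survival Probabilities and Observed Outcomes

The last example depends on committing all the money before any result is seen. Suppose instead that taxa are funded one at a time, each at most once, and that $a_j<b_j$. Paying $c_j$ *secures* taxon $j$ with probability $\pi_j=(b_j-a_j)/(1-a_j)$, independently of other taxa. Otherwise its survival probability remains $a_j$. The overall survival probability of a funded taxon is thus $b_j$, as before, but the planner learns whether it was secured before making the next choice.

Let $F_1$ denote *PD* with the lengths $w$ of Equation (3), and let $S$ be the set secured so far. The *greedy policy with threshold $p>0$* funds an untried taxon maximizing $\pi_jF_1(j|S)/c_j$. It continues while this maximum exceeds $p$ and stops when it is below $p$. At equality it may do either. The standard guarantee for adaptive greedy policies is again $1-1/e$ (Golovin and Krause, 2011).

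**Theorem 4.** *Suppose that the tree with lengths $w$ is $r$-clocklike. For arbitrary $b_j>a_j$ and arbitrary costs, the expected gain of a greedy policy with a threshold is at least $\alpha(r)$ times that of any policy whose expected expenditure is no larger.*

In particular, the policy attains $8/11$ on every tree, and it is optimal in this sense on an ultrametric tree with all $a_j=0$.

*Proof.* Let $U$ be the random set of taxa that would be secured if funded, and put $c'_j=c_j/\pi_j$. Under any policy, the event that $j$ is funded is independent of whether $j\in U$. The expected expenditure therefore equals the expected $c'$-cost of the secured set.

A failure changes no contribution. Hence, given $U$, the taxa secured by the greedy policy form the start of a greedy list for the problem with taxon set $U$, gain $F_1$ and costs $c'$. The final secured set $S$ satisfies $F_1(S)-p\,c'(S)=N_p$ for that problem. If the competing policy secures $O\subseteq U$, Claim (ii) gives
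$$F_1(S)-p\,c'(S)\ge\alpha(r)F_1(O)-p\,c'(O).$$
Take expectations and use $\mathbb Ec'(O)\le\mathbb Ec'(S)$. ∎

## Remarks

The optimality of greedy conservation on ultrametric trees is stable under rate variation. When exactly the conserved taxa survive, the worst-case loss is linear in $1-r$ up to a sevenfold variation in rates, and it never exceeds $3/11$. The extremal trees show where caution is needed: an expensive, rapidly evolving taxon is passed over because cheaper, slowly evolving relatives preserve part of its history.

Theorem 3 also bears on nonlinear expenditure curves, whose use was advocated by Simianer et al. (2003). Hartmann and Steel solved the case in which spending $q$ multiplies the extinction probability by $k^q$, with the same $k$ for every taxon. If the constants $k_j\in(0,1)$ differ, fix $\kappa\in(0,1)$ and fund taxon $j$ in installments of size $\ln\kappa/\ln k_j$. Their device of treating installments as separate taxa then gives a problem satisfying Equation (10). Greedy funding therefore attains $11/17$ of the gain of any allocation of the budget in whole installments.

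Two questions remain. Equation (6) determines $\alpha(r)$ for all $r$, but we have a closed form only for $r\ge1/7$. The four-taxon example and continuity show that $(3+r)/4$ is too large near $r=0$, and we have not located the transition. Also, the constant in Theorem 3 is not claimed to be sharp. The best constant valid for all $\kappa$ lies between $11/17$ and $\alpha(0)$, and it would be of interest to know whether it equals the latter.

## Appendix 1

### Evaluation of the Worst-Case Ratio

The upper bounds in Theorem 2 follow by inserting $(\ell_0,\ell_1)=(1,1)$ and, for $r=0$, the sequence $(12,10,4,1)$ in Equation (6). The lower bounds use an induction with an auxiliary function. Bienkowski et al. (2026) also argue by an induction of this general kind, with a different function and state variable.

**Lemma 2.** *Let $v$ be a nonnegative convex function on $[0,1]$ with $v(0)=0$ and $v(1)=\delta$. Suppose that*
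$$v(t)+(\delta-s)\Big(\frac ts-1\Big)+(1-s)\theta\ \ge\ \Big(\frac ts-1+\theta\Big)v(s) \tag{15}$$
*for $\theta=r$ and all $0<s<t\le1$. Then $\alpha(r)\ge1-\delta$.*

*Proof.* For $\theta=1$ the left side of Equation (15) is $v(t)+\delta(t/s-1)+1-t$. By convexity $v(t)\ge(t/s)v(s)$, so the inequality holds in this case too. Being affine in $\theta$, it holds for all $\theta\in[r,1]$.

For a sequence satisfying Equations (4) and (5), put
$$Z_i=\ell_0+\sum_{k=1}^i(1-t_k)x_k-(1-\delta)D_i.$$
We show that $Z_i\ge v(t_i)x_i$. Equality holds for $i=0$. For the induction step take $t=t_{i-1}$, $s=t_i$ and $\theta=rD_{i-1}/x_{i-1}$. This $\theta$ lies in $[r,1]$ because $rD_{i-1}\le x_{i-1}\le D_{i-1}$. Multiplying Equation (15) by $x_{i-1}$ gives
$$v(t_{i-1})x_{i-1}+Z_i-Z_{i-1}\ge v(t_i)x_i.$$
Hence $Z_m\ge0$, as required. ∎

*Proof that $\alpha(r)\ge(3+r)/4$ for $r\ge1/7$.* Put $\delta=(1-r)/4$ and
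$$\varphi(t)=(1-r)\big(\sqrt t-\tfrac12\big)^2-r(1-t).$$
This function is convex, with $\varphi(1/2)<0$ and $\varphi(1)=\delta$. Let $v=0$ on $[0,1/2]$ and $v=\max(0,\varphi)$ on $[1/2,1]$. Then $v$ is convex. Direct expansion gives
$$\varphi(t)+(\delta-s)\Big(\frac ts-1\Big)+(1-s)r=\frac{1-r}s\Big(s-\frac{\sqrt t}2\Big)^2. \tag{16}$$

*Case 1: $v(s)=0$.* If $t\ge1/2$, Equation (15) follows from Equation (16). If $t<1/2$ and $s\le\delta$, every term on its left side is nonnegative. If $t<1/2$ and $s>\delta$, its left side is at least its value at $t=1/2$, which has just been treated.

*Case 2: $v(s)>0$.* Here $r<1$ and $t>s>1/2$. By Equation (16) it suffices that
$$(1-r)\big(s-\sqrt t/2\big)^2\ge(t-s+rs)\,\varphi(s).$$
The left side decreases with $t$ and the right side increases, so we may take $t=1$. Put
$$z=s-\tfrac12,\qquad\rho=\frac r{1-r}\ge\frac16,\qquad A=s-\frac{\sqrt s}{1+\sqrt s}.$$
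Then $\varphi(s)=(1-r)\big[z^2+(1-s)(A-\rho)\big]$ and $1-s+rs=(1-r)(1-s+\rho)$. The required inequality becomes
$$sz^2\ge(1-s)(1-s+\rho)(A-\rho). \tag{17}$$

Since $s\ge1/2$, we have $A\le s-(\sqrt2-1)<z+0.086$. Put $y=z+0.086-\rho$. If $y\le0$, the right side of Equation (17) is nonpositive. Otherwise we use
$$z\ge y+0.08,\qquad 1-s+\rho=0.586-y,\qquad A-\rho<y.$$
The left side of Equation (17) minus the right side is then at least
$$(y+0.58)(y+0.08)^2-(0.42-y)(0.586-y)y=1.746y^2-0.14692y+0.003712.$$
This quadratic has negative discriminant, so it is positive. Lemma 2 applies. ∎

*Proof that $\alpha(0)\ge8/11$.* Put $\delta=3/11$. Let $V(\xi)=6\xi^2/(24+7\xi)$ for $\xi\ge0$ and $V(\xi)=0$ otherwise, and let $v(t)=\delta V(t/\delta-1)$. This function is convex, and $v(1)=\delta$ because $V(8/3)=1$.

With $\theta=0$, Equation (15) is immediate for $s\le\delta$. Otherwise write $t=\delta(1+\xi)$ and $s=\delta(1+\eta)$, where $0<\eta<\xi\le8/3$. The inequality becomes
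$$\frac16\Big(1-\frac\eta\xi\Big)\Big(\frac{24}\xi+7\Big)\le\frac{(1+\eta)(24+7\eta)}{\eta(24+13\eta)}. \tag{18}$$
The left side is a concave quadratic in $1/\xi$. Its maximum is $(24+7\eta)^2/(576\eta)$, attained at $\xi=48\eta/(24-7\eta)$.

If $\eta\le1$, Equation (18) therefore follows from
$$(24+7\eta)(24+13\eta)=576+480\eta+91\eta^2\le576(1+\eta).$$

If $\eta>1$, the maximizing $\xi$ exceeds $8/3$, so it suffices to check $\xi=8/3$. With $z=\eta-1>0$, Equation (18) then reduces to
$$39z^3+106z^2-4z+1\ge0.$$
This holds because $106z^2-4z+1$ has negative discriminant. Lemma 2 applies, and the proof of Theorem 2 is complete. ∎
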